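# An interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems with rank-dependent complexity and square-root dependence on the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $P_*(\kappa)$-weighted linear complementarity problems whose $n\times n$ matrix is given as a nonnegative diagonal matrix plus a matrix of rank at most $r$. Every matrix has this form with $r=n$. Given $\kappa$, any nonnegative weight vector and any strictly feasible point, our algorithm finds an $\varepsilon$-solution in
$$\tilde O\Big(\sqrt{1+\kappa}\,\min\big\{r,\ (1+\kappa)\sqrt r,\ \sqrt n\big\}\,L\Big)$$
iterations of $O(nr^2\log 2n)$ real arithmetic operations each. Here $\tilde O$ hides a power of $\log(2n(1+\kappa))$, and $L$ is logarithmic in $n$, $1+\kappa$, $1/\varepsilon$, the weights and the initial products. In particular, the dimension can be replaced by the rank while the dependence on $\kappa$ remains a square root.

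**Keywords:** interior-point algorithm; $P_*(\kappa)$-weighted linear complementarity problem; low rank; leverage scores; polynomial complexity

**Mathematics Subject Classification:** 90C33, 90C51

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x$ and $s=Mx+q$ whose componentwise product is a prescribed vector $\omega\ge0$. Potra [2] introduced it to model equilibrium problems. For $\omega=0$ it is the linear complementarity problem (LCP). We assume that $M$ is a $P_*(\kappa)$-matrix [6] and write $K=1+4\kappa$.

Zhang, Chi, Zhang and Yang [1, Theorem 12] gave a predictor-corrector interior-point algorithm (IPA) for $\omega>0$ and a starting point with $x^0s^0\ge\omega$. Its iteration bound is of order
$$K\sqrt n\ \frac{\max(x^0s^0)}{\min\omega}$$
times a logarithm. A related method appears in [5]. Potra [3] obtained a bound proportional to $K$, which has the classical order $K\sqrt n$ for $\omega=0$ and a well-centered start. E.-Nagy, Illés, Nesterov and Rigó [4] treated the monotone WLCP from an arbitrary strictly feasible point.

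For the LCP, Ma, Végh and Vladu [7] recently improved the dependence on $\kappa$. They reduce the gap by a constant factor in $O(\min\{K\sqrt n,\sqrt K\,n^{9/8}\})$ Newton steps. For linear programming, Lee and Sidford [8] replaced $\sqrt n$ by the square root of the rank, up to logarithms. Van den Brand, Lee, Sidford and Song [9] gave a primal-dual version of this result.

We obtain both kinds of improvement together, for the weighted problem. Let $M$ be given as a nonnegative diagonal matrix plus a matrix of rank at most $r$. Up to logarithmic factors, our bound (Theorem 10) has the following properties:

1. It is at most $r\sqrt K$, and at most $K^{3/2}\sqrt r$. These are the main results.
2. It is at most $\sqrt{nK}$ for every $P_*(\kappa)$-matrix, and hence never exceeds the bounds of [1] and [7].
3. It allows zero weights and any strictly feasible start, and has no factor $\max(x^0s^0)/\min\omega$.

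An iteration is not a single Newton solve: it approximately solves a box-constrained least-squares problem. Its cost, $O(nr^2\log 2n)$, is within a logarithmic factor of the usual cost of forming and solving one Newton system for such a matrix.

The difficulty is that the methods of [8, 9] keep moving the products $x_js_j$ toward new targets, and a $P_*(\kappa)$-matrix can amplify each such move by $\sqrt K$. However, a change of $x_js_j$ proportional to the motion of coordinate $j$ itself is not amplified (Lemma 1). We therefore do not require the products to track leverage scores. We impose history-dependent upper bounds instead, and show that they keep the scaled gap of order $r$, up to logarithms (Lemma 6).

Several tools are borrowed. Regularized leverage scores and the mixed norm come from [8, 9], and the reweighting loops adapt the Lewis weight iteration of Cohen and Peng [10]. The determinant estimate in Lemma 6 is the online leverage score argument of Cohen, Musco and Pachocki [11]. Volumetric potentials go back to Vaidya [12], and equations with absolute values as in Lemma 1 were studied by Rohn [13].

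Section 2 describes the algorithm and Section 3 analyzes it. Section 4 compares the bounds, and Section 5 concludes.

Products, quotients, powers, absolute values and inequalities of vectors are componentwise. The vector of ones is $e$, and $1_I$ is the indicator vector of $I$. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_m^2=\sum_jm_jy_j^2$. The notation $y\lesssim y'$ means $y\le Cy'$ for an absolute constant $C$. Arithmetic is exact, and taking a root counts as one operation.

## 2. An IPA for $P_*(\kappa)$-WLCP

### 2.1. The scaled products and search directions

The problem is to find $(x,s)$ with
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0. \tag{2.1}$$
The $P_*(\kappa)$ property says that, for every $y$, the sum of the negative parts of the numbers $y_j(My)_j$ is at most $K$ times the sum of their positive parts. Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$. We are given a decomposition
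$$M=\operatorname{diag}(d)+UV^T,\qquad d\ge0,\quad U,V\in\mathbb R^{n\times r},\quad \operatorname{rank}U=r\ge1. \tag{2.2}$$
The rows of $U$ are $u_j^T$.

The algorithm keeps $(x,s)\in\mathcal F^0$, a number $\mu>0$ and a working weight $\bar\omega\ge0$ with $xs>\bar\omega$. Put
$$w=\frac{xs-\bar\omega}{\mu},\qquad \eta=\sqrt{e-\frac{\bar\omega}{xs}},\qquad \zeta=\eta\,\frac{s-dx}{s+dx},\qquad g=\frac{xs}{(s+dx)^2}.$$
Then $0<\eta\le e$ and $|\zeta|\le e$. A *direction* is a pair $(\Delta x,\Delta s)$ with $\Delta s=M\Delta x$. We describe it by
$$\alpha=\frac1{\eta^2}\Big(\frac{\Delta x}x+\frac{\Delta s}s\Big),\qquad \beta=\frac1\eta\Big(\frac{\Delta s}s-\frac{\Delta x}x\Big),\qquad v=\beta+\zeta\alpha .$$
Direct calculation gives
$$s\Delta x+x\Delta s=\mu w\alpha,\qquad 4\Delta x\Delta s=\mu w(\eta^2\alpha^2-\beta^2),\qquad 2(\Delta s-d\Delta x)=\sqrt{\mu w/g}\;v. \tag{2.3}$$
In particular, $\sqrt{w/g}\,v$ lies in the range of $U$.

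**Lemma 1.** Let $0<\vartheta<1$, $h\ge0$ and $\sigma\in\{-1,1\}^n$. There is a direction with
$$\alpha=\sigma\big((1-\vartheta)|\beta|+h\big),\qquad \|\beta\|_w\le\sqrt K\,\|h\|_w/\vartheta .$$

*Proof.* Consider any direction with $|\alpha|\le(1-\vartheta)|\beta|+h$. By convexity, $\alpha^2\le(1-\vartheta)\beta^2+h^2/\vartheta$. Hence $y=-4\Delta x\Delta s/\mu$ satisfies $y\ge w(\vartheta\beta^2-h^2/\vartheta)$, and its negative parts sum to at most $\|h\|_w^2/\vartheta$. The $P_*(\kappa)$ property gives
$$\vartheta\|\beta\|_w^2-\|h\|_w^2/\vartheta\le e^Ty\le(K-1)\|h\|_w^2/\vartheta,$$
which is the stated bound.

Taking $h=0$ shows that the linear map from directions to $\alpha$ is bijective. The solutions of $\alpha-t(1-\vartheta)\sigma|\beta|=\sigma h$ are bounded uniformly in $t\in[0,1]$. By homotopy invariance of the Brouwer degree, there is a solution for $t=1$. ∎

This direction is used only in the analysis. For $c>0$, define
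$$H(c)=U^T\operatorname{diag}(c)U,\qquad \Pi_{ij}=\sqrt{c_ic_j}\,u_i^TH(c)^{-1}u_j,\qquad \tau_j=\Pi_{jj}+\frac rn,\qquad P_{ij}=\frac{\Pi_{ij}^2+(r/n)1_{i=j}}{\tau_i}.$$

**Lemma 2.**

(i) We have $\tau\le2e$ and $e^T\tau=2r$. For $y$ in the range of $U$, $c_jy_j^2\le\tau_j\|y\|_c^2$.

(ii) $P$ is stochastic and does not increase $\|\cdot\|_\infty$ or $\|\cdot\|_\tau$.

(iii) The vector $\tau/c$ is nonincreasing in $c$ and homogeneous of degree $-1$. If $c^+=c/(e+\gamma)$ with $\gamma>-e$, then $\tau^+/c^+\le(\tau/c)(e+P\gamma)$.

*Proof.* The matrix $\Pi$ is an orthogonal projector of rank $r$. This gives (i), $Pe=e$ and $P^T\tau=\tau$. Jensen's inequality then gives (ii). For (iii), use
$$\Pi_{jj}/c_j=\min\Big\{\sum_iy_i^2/c_i:U^Ty=u_j\Big\},$$
and insert its minimizer $y_i=\sqrt{c_i/c_j}\,\Pi_{ij}$ into the problem for $c^+$. ∎

Search directions are computed by the following routine.

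**Lemma 3.** Let $B\in\mathbb R^{N\times \ell}$ and $m\ge0$. Suppose that $B^T\xi=b$ has a solution with $\|\xi\|_\infty,\|\xi\|_m\le1$. Then a solution with $\|\xi\|_\infty,\|\xi\|_m\le3$ can be found in $O(N\ell^2\log 2N)$ operations.

*Proof.* Delete dependent equations and start with $\bar m=m+e/N$. Let $W=\operatorname{diag}(\bar m)$, let $B_j$ be row $j$ of $B$, and put
$$\chi_j=B_j(B^TW^{-1}B)^{-1}B_j^T/\bar m_j^2.$$
The numbers $\bar m_j\chi_j$ are the diagonal entries of an orthogonal projector of rank at most $\ell$. So initially $\chi\le Ne$.

Repeat $\lceil\log_2N\rceil$ times: double every $\bar m_j$ with $\chi_j>1$. A round at least halves these $\chi_j$, at most doubles the others, and adds at most $\ell$ to $e^T\bar m$. At the end $\chi\le2e$ and $e^T(\bar m-m)\le T:=1+\ell\lceil\log_2N\rceil$.

Let $\mathcal R(\xi)=W^{-1}B(B^TW^{-1}B)^{-1}(B^T\xi-b)$. Then $\xi-\mathcal R(\xi)$ solves the equations, and $\|\mathcal R(\xi)\|_\infty^2\le2\|\mathcal R(\xi)\|_{\bar m}^2$. Minimize
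$$\varphi(\xi)=\|\mathcal R(\xi)\|_{\bar m}^2+\|\xi\|_m^2$$
over $[-1,1]^N$. In the $\bar m$-norm, its gradient is $4$-Lipschitz and projection onto the cube is clipping. A minimizer $\xi^*$ has $\varphi(\xi^*)\le1$, hence $\|\xi^*\|_{\bar m}^2\le1+T$.

After $t$ projected gradient steps from $0$, the error in $\varphi$ is at most $2\|\xi^*\|^2_{\bar m}/t$ [14, Theorem 3.1]. Thus $2(1+T)$ steps, each of cost $O(N\ell)$, give $\varphi(\xi)\le2$. Return $\xi-\mathcal R(\xi)$. ∎

### 2.2. The proximity measure

Let $\Gamma$ be a sufficiently large absolute constant, and set
$$p=\lceil\Gamma\log(2nK)\rceil,\qquad \nu=1/p,\qquad \Omega=p^2r,\qquad \Lambda=p^3K,\qquad S=p^4r\sqrt K,$$
$$R=\min\{r,K^2,n/r\},\qquad Q=\sqrt{r/R}.$$
The constants hidden in Lemmas 4–9 do not depend on $\Gamma$. We may therefore assume that $\sqrt p$ exceeds any of them. We may also assume that each of the finitely many polynomials in $n,K,p$ occurring below is at most $2^{p/2}$.

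The algorithm also keeps positive vectors $a,b,c$. With $\tau$ and $P$ computed from $c$, put $k=c/g$, $\rho=w^{1+\nu}/g$, and
$$A_1=\frac{\tau}{\Lambda^2c\rho}=\frac{\tau}{\Lambda^2kw^{1+\nu}},\qquad A_2=\frac{\tau k^2}{c\rho}=\frac{\tau k}{w^{1+\nu}},\qquad A_3=k,$$
$$A_4=\frac r{2nw},\qquad A_5=\frac wa,\qquad A_6=\frac\rho b,\qquad\Psi=\sum_{i=1}^6e^TA_i^p .$$
Call $j$ *free* if $k_j<1/4$ or $w_j\le r/n$. Let $J$ be the set of free indices, and let
$$\Theta=\min_j\max\{16A_{2,j},4k_j\}.$$
We use two resetting operations.

- **(R1)** Double $c_j$ for all $j$ with $A_{2,j}\le1/8$ and $k_j\le1/4$.
- **(R2)** Set $a:=\min\{a,2w\}$. Then set $a_j:=2w_j$ and $b_j:=2\rho_j$ for all free $j$.

If $R=r$, we keep in addition a positive definite $r\times r$ matrix $X$ and put
$$\lambda_j=u_j^TXu_j,\qquad f_0=\Big(\frac\lambda{p\rho}\Big)^p,\qquad F=-\log\det X+g^T\lambda+\frac{e^Tf_0}p,\qquad \bar H=H\Big(g+\frac{f_0}\lambda\Big).$$
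Here $f_0/\lambda$ means $\lambda^{p-1}/(p\rho)^p$. The state is *balanced* if $\frac12X^{-1}\preceq\bar H\preceq2X^{-1}$. If $R<r$, we set $F=0$ and $\lambda=f_0=0$, and call every state balanced. The proximity measure is
$$\Phi=S\log\Psi+F.$$

### 2.3. The corrector steps and the target update

If the state is not balanced, symmetric elimination finds $y$ with $y^TX^{-1}y=1$ and $y^T\bar Hy\notin[\frac12,2]$. The *ellipsoid step* is
$$X:=X+\frac{\operatorname{sign}(1-y^T\bar Hy)}{6p}\,yy^T. \tag{2.4}$$

Otherwise we move along a triple $z=(\alpha,\beta,\gamma)$, where $(\alpha,\beta)$ is a direction and $\gamma\in\mathbb R^n$. The *move* $z$ consists of
$$(x,s,c):=\big(x+\Delta x,\ s+\Delta s,\ c/(e+\gamma)\big), \tag{2.5}$$
followed by (R1) and (R2). To choose it, define the linear maps
$$l_6=(1+\nu)\alpha+\zeta\beta,\qquad l_5=-l_4=\alpha,\qquad l_3=\zeta\beta-\gamma,$$
$$l_2=P\gamma+2l_3-l_6,\qquad l_1=P\gamma-l_6 .$$
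Put $f_i=SpA_i^p/\Psi$ for $1\le i\le6$, $f=\sum_{i=0}^6f_i$ and $\bar f=2f_1+2f_2+f_3$. Note that $e^Tf\ge Sp$. Let
$$\mathcal D(z)=\sum_{i=1}^6f_i^Tl_i-f_0^Tl_6-(g\lambda)^T(\zeta\beta),\qquad m=\frac{pf}Q+p^6Rw,\qquad m'=\frac pQ(\bar f+P^T\bar f),$$
$$\|z\|_*^2=\|\alpha\|_m^2+\|\beta\|_m^2+\|\gamma\|_{m'}^2,\qquad \mathcal N(z)=\max\{\|z\|_\infty,\|z\|_*\}.$$
Lemma 9 shows how to compute $z$ with
$$\mathcal D(z)=-Q,\qquad \mathcal N(z)\lesssim p^5. \tag{2.6}$$

> **Algorithm 1. An IPA for $P_*(\kappa)$-WLCP**
>
> **Input:** $\kappa$, the decomposition (2.2), $\omega\ge0$, $(x^0,s^0)\in\mathcal F^0$, $\varepsilon>0$.
>
> Set $(x,s):=(x^0,s^0)$, $c:=g$, $\mu:=\min(x^0s^0)/4$ and $\bar\omega:=x^0s^0-2\mu\tau$.
>
> **While** $\|xs-\omega\|>\varepsilon$:
>
> 1. *(Target update.)* If $\bar\omega=\omega$, halve $\mu$. Otherwise, if $\mu\ge4n\|\bar\omega-\omega\|_\infty$, set $\bar\omega:=\omega$. Otherwise, double $\mu$.
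> 2. Apply (R1) twice, set $a:=w/4$ and $b:=2\rho$, and apply (R2). If $R=r$, set $X:=2^{-p}H(g)^{-1}$.
> 3. *(Corrector loop.)* While $\Psi>1$: if the state is not balanced, apply (2.4); otherwise compute $z$ satisfying (2.6) and make the move $p^{-11}z$.

An *iteration* is either an execution of Steps 1–2 or one pass of the corrector loop.

## 3. Analysis of the IPA for $P_*(\kappa)$-WLCP

### 3.1. Feasibility of the algorithm

Call a state *centered* if $(x,s)\in\mathcal F^0$, $w>0$, $A_1,\dots,A_4\le e$, $e^Tw\le\Omega/2$ and $\Theta\ge1$. Initially $\bar\omega\ge0$, $k=e$ and $w=2\tau$. Since then $w^\nu\ge e/2$, the initial state is centered.

**Lemma 4.**

(i) Under (R1) and (R2), an entry of $A_i$ can increase only to a value at most $1/2$. After (R1), $\Theta^+\ge\min\{1,2\Theta\}$.

(ii) If $\|z\|_\infty\le p^{-2}$, then (2.5) preserves $(x,s)\in\mathcal F^0$ and $w>0$, and multiplies each entry of each $A_i$ by a factor in $[\frac23,\frac32]$. Moreover,
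$$\log(A_i^+/A_i)\le l_i+O(\alpha^2+\beta^2+\gamma^2).$$
For $i\ge4$ this is an equality, with error $O(\alpha^2+\beta^2)$.

*Proof.* (i) The claim for (R2) is immediate. By Lemma 2(iii), (R1) multiplies each $\tau_j/c_j$ by a factor in $[\frac12,1]$. So it multiplies $A_{2,j}$ by a factor in $[2,4]$ if $c_j$ is doubled, and by a factor in $[\frac12,1]$ otherwise. In the latter case $16A_{2,j}>2$ or $4k_j>1$ beforehand. Both claims follow.

(ii) We have $|\Delta x/x|,|\Delta s/s|\le(|\alpha|+|\beta|)/2$. By (2.3) and Taylor's formula,
$$\log(w^+/w)=\alpha+O(\alpha^2+\beta^2),\qquad \log(g^+/g)=-\zeta\beta+O(\alpha^2+\beta^2). \tag{3.1}$$
For the second formula, note that the relative change of $s_j+d_jx_j$ is a convex combination of those of $s_j$ and $x_j$. Now apply Lemma 2(iii) and the definitions. ∎

Fix a pass of the outer loop that begins in a centered state. Since $w\ge e/(2n)$, Step 1 multiplies each $w_j$ by a factor in $[\frac12,2]$. By Lemma 4(i), the corrector loop begins with
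$$A_1,\dots,A_6\le4e,\qquad e^Tw\le\Omega,\qquad\Theta\ge1. \tag{3.2}$$
Index its states by the time $t=0,1,\dots$. Call time $T$ *admissible* if all earlier moves had sup-norm at most $p^{-2}$, and all $A_i\le8e$ at all times $t\le T$. By Lemma 4, strict feasibility, $w>0$ and $\Theta\ge1$ then hold at all these times.

**Lemma 5.** At an admissible time $T$:

(i) $r/(16n)\le w_j\le2\Omega$, $\ \frac12\le w_j^\nu\le2$ and $k_j\gtrsim1/\Lambda$ for all $j$, and $w_j\lesssim\tau_j$ for free $j$;

(ii) $2^{-p/2}g(0)\le g(T)\le2^{p/2}g(0)$.

*Proof.* (i) The lower bound on $w$ follows from $A_4\le8e$. If $k_j<1/4$, then $\Theta\ge1$ gives $w_j^{1+\nu}\le4\tau_j$. Thus free indices always have $w_j\le8$. Therefore $a_j\le\max\{\Omega/4,16\}$, and $w_j\le8a_j\le2\Omega$. The bounds on $w^\nu$ and the claim for free indices follow. Finally, either $k_j\ge1/4$, or $A_{2,j}\ge1/16$ and $k_j^2=A_{2,j}/(\Lambda^2A_{1,j})\gtrsim\Lambda^{-2}$.

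(ii) Let $(x,s)$ and $(x',s')$ be the points at times $0$ and $T$, in either order. Put $y=(x'-x)(s'-s)$. If $y_j>0$, then $y_j\le|x_j's_j'-x_js_j|\le2\mu\Omega$. The $P_*(\kappa)$ property therefore gives $-y_j\le2Kn\mu\Omega$ for every $j$. Since $x_js_j\ge\mu/(16n)$,
$$\frac{x_j'}{x_j}+\frac{s_j'}{s_j}=2+\frac{x_j's_j'-x_js_j-y_j}{x_js_j}\lesssim Kn^2\Omega .$$
So $g(T)/g(0)$ and its reciprocal are bounded by a fixed polynomial in $n,K,p$. ∎

The next lemma explains the bounds $a$ and $b$. Many indices may acquire weight at different times, but their total weight stays small.

**Lemma 6.** At an admissible time $T$,
$$e^Tw\le\|A_5\|_\infty\,\Omega/4+O(rp).$$
In particular $e^Tw\le3\Omega$, and the state is centered if $\Psi\le1$.

*Proof.* The indices free at time $T$ contribute $O(e^T\tau)=O(r)$. Those that have never been free have $a_j\le w_j(0)/4$, and contribute at most $\|A_5\|_\infty\Omega/4$.

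For each remaining index $j$, let $t_j<T$ be the last time at which it was free. Renumber these indices so that $t_1\le t_2\le\cdots$, and put $\tilde c_j=w_j(T)/\rho_j(t_j)$.

On $[t_j,T]$, $a_j$ is nonincreasing and $b_j$ is constant. For $t$ in this interval,
$$w_j(T)\le8a_j(t)\le16w_j(t),\qquad \rho_j(t)\le8b_j=16\rho_j(t_j).$$
Also $k_j(t)\ge1/4$ for $t>t_j$, and hence $k_j(t_j)\ge1/12$, because a move multiplies $k_j$ by at most $3$. Therefore
$$c_j(t)=k_j(t)\,w_j(t)^{1+\nu}/\rho_j(t)\gtrsim\tilde c_j\qquad(t_j\le t\le T). \tag{3.3}$$

Define
$$H_j=2^{-p}H(g(0))+\sum_{i\le j}\tilde c_iu_iu_i^T .$$
Lemma 5 gives $c(t)\ge2^{-p}g(0)$. Together with (3.3), this yields $H_j\preceq O(1)H(c(t_j))$. At time $t_j$ we have $w_j\lesssim\tau_j$ and $c_j/w_j\lesssim1/\rho_j$. Consequently
$$w_j(T)\lesssim\frac{w_j(T)}{w_j(t_j)}\,\tau_j(t_j)\lesssim\tilde c_j\,u_j^TH_j^{-1}u_j+\frac rn .$$
The rank-one determinant formula gives
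$$\tilde c_j\,u_j^TH_j^{-1}u_j=1-\frac{\det H_{j-1}}{\det H_j}\le\log\frac{\det H_j}{\det H_{j-1}}.$$
By (3.3) and Lemma 5(ii), $\tilde c_j\le2^pg_j(0)$. So these logarithms sum to at most $r\log(1+4^p)=O(rp)$. The last assertions follow from $\Omega=p^2r$. ∎

### 3.2. Convergence of the algorithm

Throughout this subsection the time is admissible and $\Psi>1$. By Lemma 2(i), (2.3) and $k\le8e$, every direction satisfies
$$v_j^2\lesssim\frac{\tau_j}{k_jw_j}\|v\|_w^2\lesssim\min\{\Lambda^2,k_j^{-2}\}\,\|v\|_w^2. \tag{3.4}$$

**Lemma 7.**

(i) An ellipsoid step decreases $\Phi$ by at least $1/(36p)$.

(ii) In a balanced state, $\lambda\le2p\rho$, and $f_{0,j}\le2^{-p}$ for $j\notin J$. Every $v$ with $\sqrt{w/g}\,v$ in the range of $U$ satisfies $\|v\|_\infty\lesssim\|v\|_m$.

*Proof.* (i) Write the step as $X+\epsilon yy^T$ and let $\chi=y^T\bar Hy$. The determinant is multiplied by $1+\epsilon$. Since $(u_j^Ty)^2\le\lambda_j$, Taylor's formula bounds the change of $F$ by
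$$\epsilon(\chi-1)+p\epsilon^2(1+\chi).$$
Now use $|\epsilon|=1/(6p)$ and $|\chi-1|\ge(1+\chi)/3$.

(ii) Suppose first that $R<r$. Only the last claim needs proof. If $R=K^2$, it follows from (3.4), since $\Lambda^2=p^6R$. If $R=n/r$, it follows from $Rw\ge e/16$.

Now let $R=r$, so that $Q=1$. From $(f_{0,j}/\lambda_j)u_ju_j^T\preceq\bar H\preceq2X^{-1}$ we get $f_{0,j}\le2$, and so $\lambda\le2p\rho$. Also $X\preceq2H(g)^{-1}\preceq16H(c)^{-1}$. For $j\notin J$ this gives
$$\lambda_j\le16\tau_j/c_j=16A_{2,j}\rho_j/k_j^2\lesssim\rho_j,$$
hence $f_{0,j}\le2^{-p}$.

Finally, let $\sqrt{w/g}\,v=Uy$. We have $f_0\rho/\lambda\lesssim f_0+2^{-p}e\le f+w$. Thus
$$\rho_jv_j^2\lesssim(u_j^Ty)^2\le2\lambda_j\,y^T\bar Hy\lesssim p\rho_j\|v\|_{f+w}^2\le\rho_j\|v\|_m^2 .\qquad∎$$

**Lemma 8.** In a balanced state, a move $z$ with $\|z\|_\infty\le p^{-2}$ gives
$$\Phi^+\le\Phi+\mathcal D(z)+O(Q\|z\|_*^2)+2^{-p/2}.$$

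*Proof.* Use $\log\Psi^+\le\log\Psi+(\Psi^+-\Psi)/\Psi$, and exponentiate the estimates of Lemma 4(ii) and (3.1). The first-order terms sum to $\mathcal D(z)$.

We have $(P\gamma)^2\le P(\gamma^2)$, and $g\lambda\lesssim pw$ by Lemma 7. Hence the remainder is at most
$$O(p)\big[(f+w)^T(\alpha^2+\beta^2)+(\bar f+P^T\bar f)^T\gamma^2\big]\lesssim Q\|z\|_*^2 .$$
By Lemma 4(i), the resets add at most $6n2^{-p}$ to $\Psi^+$. They therefore contribute at most $6nS2^{-p}\le2^{-p/2}$. ∎

**Lemma 9.** In a balanced state there is $z$ with $\mathcal D(z)=-Q$ and $\mathcal N(z)\lesssim p^4$. A triple satisfying (2.6) can be computed in $O(nr^2\log2n)$ operations.

*Proof.* Let $I=\{j:A_{1,j}>1/2\}$ and $E=\{j:k_j\ge1/4\}$. The set $E$ contains all indices that are not free, and $\tau\lesssim w$ on $E$.

On $I$ we have $k^2=A_2/(\Lambda^2A_1)\le16/\Lambda^2$. So $I\subseteq J\setminus E$, and $\Theta\ge1$ gives $A_2\ge1/16$ on $I$. The identity $\tau^2=\Lambda^2A_1A_2w^{2+2\nu}$ then yields $w\lesssim\tau/\Lambda$ on $I$.

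*Construction.* Put
$$Z=p^2\sqrt{Kr},\qquad \delta=\sqrt{\Lambda\Omega}=\sqrt p\,Z,\qquad \mathcal B=\{y:\|y\|_\tau\le\delta,\ \|y\|_\infty\le p\delta\}.$$
Let $\gamma\ge0$ maximize $\bar f^T\gamma$ over $\mathcal B$, and set $h=e+4\gamma1_I$. By Lemma 6, $\|h\|_w^2\lesssim\Omega+\delta^2/\Lambda\lesssim\Omega$.

Apply Lemma 1 with $\vartheta=\nu/2$, taking $\sigma_j=1$ on $J$ and $\sigma_j=-1$ elsewhere. The resulting direction satisfies
$$\|\alpha\|_w,\ \|\beta\|_w\lesssim Z.$$
Write $\psi=|\alpha|+|\beta|$ and $\pi=\nu|\beta|/4+h/2$. The equation for $\alpha$ gives
$$|\alpha|\ge\pi,\qquad(1+\nu)|\alpha|-|\beta|\ge\pi+2\gamma1_I,\qquad \psi\le8p\pi,\qquad\psi\le5p(|v|+h). \tag{3.5}$$
The last inequality uses $|v|\ge\nu|\beta|/2-h$.

By (3.4) and (3.5), $\|\psi1_E\|_\infty\lesssim pZ$. Also $\|\psi1_E\|_\tau\lesssim Z$. Since $\delta=\sqrt p\,Z$,
$$3\psi1_E\in\tfrac14\mathcal B. \tag{3.6}$$

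*Descent.* If $A_{i,j}>1/2$, then $j\in I$ for $i=1$, $j\in E$ for $i=3$, and $j\in J$ for $i=4$. For $i=5,6$, (R2) gives $j\notin J$. By (3.5), the following bound on $l_i$ therefore holds at every index with $A_{i,j}>1/2$:
$$l_1\le P\gamma-2\gamma-\pi,\qquad l_2\le P\gamma-2\gamma-\pi+3\psi1_E,$$
$$l_3\le-\gamma-\pi+3\psi1_E,\qquad l_4,\ l_5,\ l_6\le-\pi .$$
For the term involving $f_0$, we have $-l_6\le-\pi$ on $J$.

At all other indices, $f_{i,j}\le Sp2^{-p}$; for $i=0$ this is Lemma 7(ii). Since $w\ge e/(16n)$, the vectors $z$ and $\pi$ are bounded by a fixed polynomial in $n,K,p$. Using the same bounds at these indices thus causes a total error of at most $1$. Furthermore,
$$|(g\lambda)^T(\zeta\beta)|\lesssim p\,w^T|\beta|\lesssim p\sqrt\Omega\,Z=S .$$
Summing gives
$$\mathcal D(z)\le(f_1+f_2)^TP\gamma-\bar f^T\gamma+3\bar f^T(\psi1_E)-f^T\pi+O(S).$$
By Lemma 2(ii), $P\gamma\in\mathcal B$, so the first term is at most $\bar f^T\gamma/2$. By (3.6), the third is at most $\bar f^T\gamma/4$. Since $f^T\pi\ge Sp/2$, we obtain
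$$\mathcal D(z)\le-G/4,\qquad\text{where }G=\bar f^T\gamma+f^T\pi\ge Sp/2. \tag{3.7}$$

*Size.* We have $p^3\sqrt R\,Z=Sp/Q\le2G/Q$. Also $f^T\psi\le8pG$ and $(\bar f+P^T\bar f)^T\gamma\le2G$. Hence
$$\|z\|_*^2\lesssim p^2\frac GQ\|z\|_\infty+\Big(\frac GQ\Big)^2 .$$
On the other hand, (3.5) and Lemma 7(ii) give
$$\|z\|_\infty\lesssim p\|v\|_\infty+p^2\delta\lesssim p\|z\|_*+G/Q .$$
Together these imply $\|z\|_*\lesssim p^3G/Q$ and $\mathcal N(z)\lesssim p^4G/Q$. Rescaling $z$ and using (3.7) proves the first claim.

*Computation.* By (2.3), directions correspond to pairs $(\alpha,y)\in\mathbb R^n\times\mathbb R^r$ satisfying the $r$ linear equations $\sqrt\mu\,y=2V^T\Delta x$, where
$$v=\sqrt{g/w}\,Uy,\qquad\beta=v-\zeta\alpha,\qquad\Delta x=x(\eta^2\alpha-\eta\beta)/2 .$$
A Cholesky factorization gives coordinates $y'$ for $y$ with $\|y'\|=\|v\|_m$. Put $\xi=(\alpha,\gamma,y')$ and $\hat m=(m,m',e)$. By Lemma 7(ii), $\max\{\|\xi\|_\infty,\|\xi\|_{\hat m}\}$ and $\mathcal N(z)$ agree up to absolute constant factors.

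Add the equation $\mathcal D(z)=-Q$ and apply Lemma 3 to $\xi/p^5$. Its hypothesis holds by the first claim. The data, including the products with $P^T$, can be formed from the rank-$r$ factorization of $\Pi$ in $O(nr^2)$ operations. ∎

### 3.3. Complexity bound

**Theorem 10.** Let $M$ be a $P_*(\kappa)$-matrix given in the form (2.2), with $\kappa$ known, and let $K=1+4\kappa$. Let $\omega\ge0$, $(x^0,s^0)\in\mathcal F^0$ and $\varepsilon>0$. Put
$$L=\log\frac{2nK\max\{\|x^0s^0\|_\infty,\|\omega\|_\infty\}}{\min\{\min(x^0s^0),\varepsilon\}} .$$
Then Algorithm 1 finds $(x,s)\in\mathcal F^0$ with $\|xs-\omega\|\le\varepsilon$ after at most
$$O\Big(\sqrt K\,\min\big\{r,\ K\sqrt r,\ \sqrt n\big\}\,\log^{16}(2nK)\;L\Big)$$
iterations. Each iteration takes $O(nr^2\log2n)$ operations, with a $p$th power or root counted as one operation.

*Proof.* Consider a pass of the outer loop that begins in a centered state. By (3.2), time $0$ is admissible and $\Psi(0)\le6n4^p$.

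At an admissible time with $\Psi>1$, the next iteration decreases $\Phi$ by at least $p^{-11}Q/2$. For an ellipsoid step this is Lemma 7(i), since then $Q=1$. A move has sup-norm $O(p^{-6})\le p^{-2}$, and by Lemmas 8 and 9 it changes $\Phi$ by at most
$$-p^{-11}Q+O(p^{-12}Q)+2^{-p/2}\le-p^{-11}Q/2 .$$

We claim that $F(0)-F(T)\lesssim rp$ at every admissible time $T$. This needs proof only if $R=r$. The initial choice of $X$ gives $g\lambda\le2^{-p}e$, and hence
$$F(0)\le\log\det H(g(0))+O(rp).$$
Minimizing $-\log\det X+g^T\lambda$ over $X$ and using Lemma 5(ii) gives
$$F(T)\ge\log\det H(g(T))\ge\log\det H(g(0))-rp .$$
This proves the claim. It follows that
$$S\log\Psi(T)\le S\log(6n4^p)+O(rp)-Tp^{-11}Q/2. \tag{3.8}$$

In particular $\Psi(T)\le5^p$, so all $A_i\le5e$. By Lemma 4, time $T+1$, if reached, is admissible. Thus all times are admissible. By (3.8), the corrector loop stops after
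$$O(Sp^{12}/Q)=O\big(p^{16}\sqrt{KrR}\big)$$
iterations. By Lemma 6, it stops in a centered state. By induction, this applies to every pass of the outer loop.

It remains to count the target updates. Let $\Delta=\max\{\|x^0s^0\|_\infty,\|\omega\|_\infty\}$, so that $\|\bar\omega-\omega\|_\infty\le\Delta$. After $O(L)$ doublings of $\mu$, the algorithm has $\bar\omega=\omega$ and $\mu\le8n\Delta$, unless it has already stopped. From then on, every centered state satisfies
$$\|xs-\omega\|\le\mu\,e^Tw\le\mu\Omega,$$
so $O(L)$ halvings suffice. Finally, $\sqrt{rR}=\min\{r,K\sqrt r,\sqrt n\}$. The cost of an iteration is dominated by Lemma 9. ∎

## 4. Comparison of the bounds

Table 1 lists the coefficient of $\log(1/\varepsilon)$ in several regimes, with other logarithmic factors omitted. The bound of [1] is shown without its additional factor $\max(x^0s^0)/\min\omega$. The bound of [7] concerns $\omega=0$.

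**Table 1.** Orders of the iteration bounds.

| $r$ | $K$ | [1] | [7] | Theorem 10 |
|---|---|---|---|---|
| $n^{1/4}$ | $O(1)$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/8}$ |
| $n^{1/4}$ | $n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/4}$ |
| $n^{1/4}$ | $n^2$ | $n^{5/2}$ | $n^{17/8}$ | $n^{5/4}$ |
| $n$ | $n$ | $n^{3/2}$ | $n^{3/2}$ | $n$ |

If $r$ is of order $n$, and both $K$ and the weight ratio are bounded, the bound of [1] is smaller than ours by logarithmic factors.

## 5. Conclusions

For a $P_*(\kappa)$-matrix of the form (2.2), the WLCP can be solved from any strictly feasible point in $\tilde O(r\sqrt{1+\kappa}\,L)$ iterations. The same algorithm also satisfies the bounds $\tilde O((1+\kappa)^{3/2}\sqrt r\,L)$ and $\tilde O(\sqrt{n(1+\kappa)}\,L)$. The result is theoretical: the constants and logarithmic factors have not been optimized, and no numerical experiments were made. We do not know whether $\tilde O(\sqrt{r(1+\kappa)}\,L)$ iterations suffice.
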